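# Polynomial assertions and invariants for affine programs with recursive parallelism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multithreaded programs with recursion, unbounded fork/join parallelism, and shared variables that are updated by affine maps but never tested. The programs may also use a weak global control and reversal-bounded counters, as in the model of Hague and Lin. Threads may exchange values through the variables any number of times. First, for every finite set of rational affine updates, we determine whether polynomial assertions about the transformation computed by a run are decidable, for programs built from atomic blocks of these updates. They are decidable exactly when the set is *rank-stable*: the eventual rank of the powers of a product depends only on which updates occur in it. This covers all invertible updates, and all feed-forward updates, including resets and copies. For every other set, the problem is undecidable already for two pushdown threads. Second, when every update that leaves the control state unchanged is invertible, we compute the strongest algebraic invariant, that is, all valid polynomial equations of all degrees.

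## 1 Introduction

Exact verification of concurrent recursive programs is undecidable [19], so one usually analyses a subset of the runs, for example those with few context switches [18]. Hague and Lin [9] did this for programs with recursive parallelism and shared integer variables. They model the threads by a ground-tree rewrite system (GTRS), restrict the global control to a DAG with self-loops, and bound the number of counter reversals. Reachability is then NP-complete.

The only operation on the integers in that model is the addition of a constant. Such operations commute, so between two synchronisations the interleaving of the threads does not matter. This fails once threads execute `x := 2x` or `y := y + x`. Every interleaving may then compute a different value, and a value may pass between threads arbitrarily often. Some restriction is necessary: Müller-Olm and Seidl [16] showed that even copy-constant detection is undecidable for parallel programs with procedures. We ask which updates permit an exact analysis.

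**Contributions.** We add shared variables with affine updates to the model of [9]. As usual for affine programs [10,11,17], these variables are not tested. Each run computes a matrix, and an *assertion* is a polynomial equation in its entries. We prove two results.

1. *A complete classification* (Theorems 5 and 15). Let $U$ be any finite set of rational matrices, and let rules execute atomic sequences of updates from $U$. Assertion checking is decidable if $U$ is rank-stable (Definition 1). Otherwise it is undecidable, even for two pushdown threads without global control or counters.
2. *The strongest invariant* (Theorem 10). Suppose that all rules that leave the control state unchanged have invertible updates. Then the Zariski closure of the set of matrices of all runs is computable.

Rank-stable sets include arbitrary invertible updates. They also include arbitrary feed-forward updates, in which $x_i$ receives an affine expression in $x_1,\dots,x_i$. The boundary is sharp: the updates `x := y`, `y := x` and `x := 0` together give undecidability, while any two of them give decidability.

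The first result also identifies a situation in which bounded scheduling loses nothing. For rank-stable $U$, a false assertion fails on a run with boundedly many depth-first rounds per synchronisation phase. The bound depends on $U$ and on the degree of the assertion, but not on the program (Proposition 8).

The second result cannot be obtained by bounding context switches. Start from $x=z=0$ and run

$$\texttt{loop \{ x := x+1; x := x-1 \}}\quad\parallel\quad\texttt{loop \{ z := z+x; z := z-x \}}.$$

With at most $K$ switches, the final value of $z$ lies in $[-K,K]$. It therefore satisfies a nontrivial polynomial equation, although every integer is a possible final value. We instead show that, in the Zariski closure, the effects of rescheduling can be collected into finitely many algebraic groups.

**Related Work.** For sequential programs, Karr [11] computed affine invariants, and Müller-Olm and Seidl [17] computed polynomial invariants of bounded degree in the presence of recursion. Derksen, Jeandel and Koiran [3] computed the closure of a finitely generated matrix group. Hrushovski, Ouaknine, Pouly and Worrell [10] extended this to semigroups, and hence to non-recursive affine programs. Ait El Manssour, Naraghi, Shirmohammadi and Worrell [1] treat one-counter languages. We use the algorithm of [10], and adapt the exterior-power and pumping arguments of this line of work.

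For parallel programs, exact analyses are known for gen/kill problems [12,20]. Lal, Touili, Kidd and Reps [14] handle infinite data domains, including affine relations, under a given context bound. Depth-first rounds come from Emmi, Qadeer and Rakamarić [4]. To our knowledge, there is no earlier exact procedure for polynomial invariants of concurrent recursive programs with general invertible or feed-forward updates.

Amarilli and Paperman [2] study interleavings of given words under a finite-state constraint. They prove tractability for group languages, and the class DS of finite monoids plays a central role in their work. Rank-stability is an analogue of DS for possibly infinite matrix monoids. Our treatment of control and counters follows [8,9,15]. The rearrangement argument in the appendix is a tree version of the idea behind Shirshov's height theorem [21]. It strengthens the existence of Parikh-equivalent bounded sublanguages of context-free languages (see [6]).

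## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Trees are finite, ordered and ranked. NTA stands for nondeterministic bottom-up tree automaton.

**Parikh images.** The vector $\Psi(w)$ counts the letters of a word $w$. A *linear set* has the form $b+P$, where $P$ is a finitely generated submonoid of $\mathbb N^d$. A *semilinear set* is a finite union of linear sets. Presburger-definable sets and Parikh images of context-free languages are effectively semilinear [7].

A *constrained language* is a set $L_H=\{w\in L:\Psi(w)\in H\}$, where $L$ is context-free and $H$ is semilinear. A *bounded expression* has the form $z_1^*\cdots z_h^*$ for words $z_i$.

**Matrices.** Matrices are rational and act on row vectors. An affine update of $n-1$ variables is an $n\times n$ matrix acting on $(x,1)$. The *stable rank* of an $n\times n$ matrix is $\operatorname{srk}(A)=\operatorname{rk}(A^n)$. It is the eventual rank of the powers of $A$, and also the number of nonzero eigenvalues, counted with multiplicity.

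**Zariski closure.** The closure of a set of matrices is the set of complex zeros of all polynomials that vanish on it. For sets of invertible matrices we may work inside $\mathrm{GL}_n(\mathbb C)$. Closed sets are represented by finitely many equations. Finite unions, and closures of images under maps built from polynomials and matrix inverses, are computable by elimination. We use two published facts.

- **(Z1)** The closure in $\mathrm{GL}_n(\mathbb C)$ of a semigroup of invertible matrices is a group [3].
- **(Z2)** The closure of a finitely generated monoid of rational matrices is computable [10].

Applying (Z1) to a block-diagonal matrix gives the following consequence.

- **(Z3)** Let $F(e)$ be a product of fixed matrices and $e$-th powers of fixed invertible matrices. Then $F(0)$ lies in the closure of $\{F(e):e\ge1\}$.

## 3 Formal Models

### Rank-stable sets of updates

Let $U$ be a finite set of $n\times n$ matrices. The *content* of a word over $U$ is the set of its letters. When speaking of ranks, we identify a word with its product.

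**Definition 1.** The set $U$ is *rank-stable* if any two words over $U$ with the same content have the same stable rank.

In that case, write $\kappa(B)$ for the stable rank of the words with content $B$, so that $\kappa(\emptyset)=n$. Every word over $B$ has rank at least $\kappa(B)$, because it extends to a word with content $B$.

Suppose that the members of $U$ are block triangular with the same block structure, and that each diagonal block is zero or invertible. The stable rank of a product is then the total size of the diagonal blocks that are zero in none of its factors. Hence $U$ is rank-stable. Invertible updates and feed-forward updates are the two extreme cases.

In contrast, the blocks `y:=x; x:=0; x:=y` and `x:=y; x:=0; y:=x` have the same content. They compute $(x,y)\mapsto(x,x)$ and $(x,y)\mapsto(0,0)$, so their stable ranks differ.

### Ground-tree rewrite systems with counters and affine variables

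We extend the weakly synchronised rbGTRS of [9] by attaching a matrix to each rule.

**Definition 2.** A *system* consists of a finite set $\mathcal P$ of control states, a ranked alphabet, a finite set $C$ of counters, a reversal bound $r$, and a finite set $\mathcal R$ of rules

$$\rho:\ (p,\mathcal T,\theta)\longrightarrow(p',\mathcal T',\delta),$$

each carrying an $n\times n$ matrix $M(\rho)$. Here $\mathcal T,\mathcal T'$ are NTAs and $\delta\in\mathbb Z^C$. The guard $\theta$ is a Boolean combination of comparisons of counters with constants. The graph formed by the pairs $(p,p')$ must be acyclic apart from self-loops. A rule with $p=p'$ is a *loop rule*.

A configuration consists of a control state, a tree and a counter valuation. The rule $\rho$ applies in state $p$ when $\theta$ holds. It replaces a subtree accepted by $\mathcal T$ with any tree accepted by $\mathcal T'$, adds $\delta$ to the counters, and enters $p'$. A *reversal* of a counter is a nonzero change whose sign differs from that of its previous nonzero change. A *run* is a sequence of steps with at most $r$ reversals per counter.

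An *instance* $\mathcal I$ is a system with a source set and a target set of configurations. Each set is given by a control state, an NTA and a Presburger formula on the counters. Define

$$\mathrm{Mat}(\mathcal I)=\{M(\rho_1)\cdots M(\rho_j):\ \rho_1\cdots\rho_j\text{ labels a run from the source to the target}\}.$$

In a *$U$-instance*, the matrix of each loop rule is given as a possibly empty word over $U$, which is executed atomically. The other rules may carry arbitrary matrices.

> **Assertion Checking for $U$**
>
> **Instance:** a $U$-instance $\mathcal I$ and a rational polynomial $f$ in $n^2$ variables.
>
> **Question:** does $f$ vanish on $\mathrm{Mat}(\mathcal I)$?

The *strongest algebraic invariant* of $\mathcal I$ is the closure of $\mathrm{Mat}(\mathcal I)$.

*Remark.* A run with matrix $M$ takes a valuation $x$ to $xM$. A polynomial equation between initial and final values, for one initial valuation or for all of them, is therefore a finite conjunction of assertions. Conversely, the entries of $M$ are the final values of $n$ copies of the variables that are updated in lock-step. The assertion $1=0$ expresses the non-reachability problem of [9].

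### Runs as series-parallel terms

A *term* is built from rules and the constant $\varepsilon$ with binary operators $;$ and $\parallel$. Its *events* are its leaves labelled by rules. An event $e$ *precedes* $e'$ if their least common ancestor is a $;$-node and $e$ is on the left. A *linearisation* lists the events in an order that extends precedence. The left-to-right order is one linearisation.

**Lemma 3.** One can construct a regular tree grammar such that the linearisations of its terms are exactly the rule sequences that rewrite a source tree into a target tree, when control and counters are ignored.

*Proof.* Take the disjoint union of all NTAs in the instance, and let $L(q)$ be the set of trees accepted in state $q$. The nonterminal $[q,q']$ will describe the rule sequences that lead from some tree in $L(q)$ to some tree in $L(q')$. There are two kinds of production.

- For transitions $(q_1,\dots,q_m)\xrightarrow{a}q$ and $(q'_1,\dots,q'_m)\xrightarrow{a}q'$, add $[q,q']\to[q_1,q_1']\parallel\dots\parallel[q_m,q'_m]$. The right side is $\varepsilon$ if $m=0$.
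- For a rule $\rho$ whose left and right automata have final states $s$ and $s'$, add $[q,q']\to[q,s];\rho;[s',q']$.

Soundness follows by induction on the derivation, since $\rho$ can replace any tree in $L(s)$ by any tree in $L(s')$. For completeness, use induction on the length of the run and then on the size of its first tree. A run that rewrites at the root splits at such a step. Any other run is a shuffle of runs on the children. The start symbol chooses final states of the source and target automata. ∎

A *phase labelling* of a rule sequence is a nondecreasing map from its positions to $[k]$. A rule sequence is *feasible* if it leads from the source to the target when trees are ignored.

**Lemma 4.** One can compute $k$ and a semilinear set $H\subseteq\mathbb N^{\mathcal R\times[k]}$ such that a rule sequence is feasible iff it has a phase labelling with Parikh vector in $H$. In every vector of $H$, each phase is a single step or contains only loop rules.

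*Proof.* The $m$ constants in the guards divide $\mathbb Z$ into at most $2m+1$ intervals, called regions. Call a step *special* if it changes the control state, reverses a counter, or changes the region of a counter. A run has at most $s=|\mathcal P|+|C|(r+2m(r+1))$ special steps. Put $k=2s+1$.

Define $H$ by the existence of states $p_0,\dots,p_k$ and valuations $\nu_0,\dots,\nu_k$ with the following properties. The endpoints satisfy the source and target conditions. The difference $\nu_i-\nu_{i-1}$ is the total effect of phase $i$. The sequence $\nu_0,\dots,\nu_k$ respects the reversal bound. Finally, each phase $i$ has one of two forms.

- It is a single rule from $p_{i-1}$ to $p_i$ that is enabled at $\nu_{i-1}$.
- It consists of loop rules at $p_{i-1}=p_i$ that are enabled at $\nu_{i-1}$. No counter receives changes of both signs, and each counter is in the same region at $\nu_{i-1}$ and $\nu_i$.

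These conditions are Presburger-definable. Every feasible sequence satisfies them when its special steps are made into separate phases. Conversely, in any ordering of a phase of the second form, each counter moves monotonically inside one region. Thus all guards hold and no additional reversal occurs. ∎

A *$k$-term* is a term of Lemma 3 whose events have labels in $[k]$ that are nondecreasing along precedence. After making the productions binary, we generate the $k$-terms with nonterminals $(X,i,j)$ for $i\le j$, starting from $(S,1,k)$:

$$(X,i,j)\to(Y,i,l);(Z,l,j),\qquad (X,i,j)\to(Y,i,j)\parallel(Z,i,j),\qquad (X,i,j)\to(\rho,l).$$

Here $i\le l\le j$, and the productions for $\varepsilon$ are kept. A *schedule* is a linearisation with nondecreasing labels. A $k$-term is *good* if the Parikh vector of its events lies in $H$. By Lemmas 3 and 4, **the rule sequences of runs from source to target are exactly the schedules of good $k$-terms.**

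## 4 Decidability

**Theorem 5.** Assertion checking is decidable for every rank-stable set $U$. A single algorithm works for all such $U$.

The proof has two steps. We first sort a violating schedule until it is close to the left-to-right order. We then read such a schedule off the yield of a derivation tree, which leaves a problem about constrained languages.

**Undoing local swaps.** The first lemma says that a polynomial of small degree cannot detect every nonempty selection from a long list of invertible perturbations.

**Lemma 6.** Let $C_1,\dots,C_N$ be invertible $s\times s$ matrices, and let $g$ be a polynomial of degree at most $D$, where $N\ge\binom{s^2+D}{D}$. If $g(I)\ne0$, then $g(C_J)\neq0$ for some nonempty $J\subseteq[N]$. Here $C_J$ is the product of the $C_j$ with $j\in J$, in increasing order.

*Proof.* Let $V_j$ be the space of polynomials of degree at most $D$ that vanish at $C_J$ for every nonempty $J\subseteq[j]$. Suppose that $g\in V_N$. Since $\dim V_0\le N$ and $V_N\ne0$, we have $V_j=V_{j+1}$ for some $j<N$.

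The map that sends $p(X)$ to $p(XC_{j+1})$ is injective and takes $V_{j+1}$ into $V_j$. It is therefore onto. So $g(X)=p(XC_{j+1})$ for some $p\in V_{j+1}$, and $g(I)=p(C_{j+1})=0$, a contradiction. ∎

Rank-stability lets us apply this lemma to singular updates.

**Lemma 7.** If $U$ is rank-stable, then every product of $2^{n^2}$ words, each with content $B$, has rank $\kappa(B)$.

*Proof.* Let $s>\kappa(B)$ and $h=2^n$. It suffices to show that a product of words $x_1,\dots,x_h$, each with content $B$ and rank at most $s$, has rank less than $s$. The lemma follows by applying this at most $n$ times.

Suppose that the product has rank $s$. Each exterior power $\Lambda^s x_i$ then has rank one, say $\Lambda^s x_i=u_iv_i$ for a column $u_i$ and a row $v_i$. Moreover $v_ju_{j+1}\neq0$. For $i\le j$, the matrix $\Lambda^s(x_i\cdots x_j)$ is a nonzero multiple of $u_iv_j$. It is nilpotent because $\operatorname{srk}(x_i\cdots x_j)<s$, so $v_ju_i=0$.

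Thus $u_{j+1}$ is not in the span of $u_1,\dots,u_j$. This gives $2^n$ independent vectors in dimension $\binom ns<2^n$, which is impossible. ∎

**Bounding the rounds.** A *descent* of a schedule is a pair of consecutive events $e,e'$ of the same phase such that $e'$ is to the left of $e$ in the term. Neither event precedes the other, so swapping them gives another schedule. A *round* is a segment of a phase with no descent. It visits its events in depth-first order.

**Proposition 8.** Let $U$ be rank-stable, and put

$$N=\binom{n^2+D}{D},\qquad \ell=(N+1)(2^{n^2}+1),\qquad K=2\ell^{|U|+1}.$$

If an assertion $f$ of degree at most $D$ fails in a $U$-instance, then it fails on a schedule of a good $k$-term with at most $K$ rounds in each phase.

*Proof.* Choose a violating schedule with the fewest pairs of events out of left-to-right order. Suppose that some phase has at least $K$ descents. This phase contains only loop rules. Taking every other descent, we can cut it into $\ell^{|U|+1}$ pieces that each contain a descent.

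Any sequence of $\ell^{j+1}$ pieces whose content has size at most $j$ contains $\ell$ consecutive nonempty groups of pieces with equal content. To see this, divide the sequence into $\ell$ groups of equal length. Either all groups have the content of the whole, or we use induction on a group with smaller content.

Let $B$ be the common content of such groups in our phase, and put $s=\kappa(B)$. We obtain a factor

$$z_0w_1z_1\cdots w_Nz_N,$$

where each $w_i$ is one group and each $z_i$ consists of $2^{n^2}$ groups. By Lemma 7, each $M(z_i)$ has rank $s$. Let $w_i'$ be $w_i$ with one descent swapped. If $s=0$, replacing $w_1$ by $w_1'$ leaves the matrix of the run equal to zero, contradicting minimality.

Otherwise, write $M(z_i)=L_iR_i$ with $L_i$ of size $n\times s$ and $R_i$ of size $s\times n$. The matrices

$$G_i=R_{i-1}M(w_i)L_i,\qquad G_i'=R_{i-1}M(w_i')L_i$$

are invertible, since every word over $B$ has rank at least $s$. The matrix of the run has the form $XG_1\cdots G_NY$. Put

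$$C_i=G_1\cdots G_{i-1}G_i'\,(G_1\cdots G_i)^{-1}.$$

If we replace $w_i$ by $w_i'$ for all $i\in J$, the matrix becomes $XC_JG_1\cdots G_NY$. Apply Lemma 6 to $g(Z)=f(XZG_1\cdots G_NY)$. It gives a nonempty set of swaps after which the schedule still violates $f$. This contradicts minimality. ∎

**Constrained languages.** The remaining ingredient concerns sequential runs and holds for arbitrary matrices. It is proved in the appendix.

**Proposition 9.** Given a constrained language $L_H$, a morphism $\mu$ from words to square rational matrices, and a polynomial $f$, one can decide whether $f$ vanishes on $\mu(L_H)$.

*Proof of Theorem 5.* Take $K$ from Proposition 8 and consider $kK$-terms. Regard the label $j$ as a round of phase $\lceil j/K\rceil$. Sorting the events by label, and from left to right within each label, gives a schedule of the corresponding $k$-term. Every schedule with at most $K$ rounds per phase arises in this way.

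The yields of the $kK$-terms form a context-free language, and goodness is a semilinear constraint on them. Let $\mu(\rho,j)$ be block diagonal with $kK$ blocks, having $M(\rho)$ in block $j$ and identities elsewhere. The $j$th block of the image of a yield is then the matrix of round $j$. Apply Proposition 9 to the polynomial that evaluates $f$ on the product of the blocks. ∎

We can also compute all valid assertions up to a given degree. Start with the space of all polynomials of that degree or less, and test a basis. If a test fails, find a violating run by enumeration and restrict the space to the polynomials that vanish on its matrix. The dimension decreases each time.

## 5 Strongest Invariants

**Theorem 10.** Given an instance in which every loop rule has an invertible matrix, one can compute its strongest algebraic invariant.

Write $Z$ for this invariant. We will enumerate computable closed subsets of $Z$, finitely many of which cover it. Theorem 5 detects when they do. To define the subsets, we describe a run by a finite frame, a canonical schedule, and a deviation from that schedule between each two consecutive events of the frame.

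**Pumps.** We start with three statements that do not involve parallelism. Lemma 11 and Proposition 13 are proved in the appendix.

**Lemma 11.** Every submonoid $S$ of $\mathrm{GL}_m(\mathbb Q)$ contains elements $g_1,\dots,g_h$ such that $g_1^*\cdots g_h^*$ is dense in $S$.

Fix a grammar and a semilinear set $H$. A *pump* is a derivation context, possibly trivial, whose root and hole have the same nonterminal. Let $\sigma$ be a derivation tree, and let $\gamma=(\gamma_v)$ assign to each node $v$ a pump for its nonterminal. The tree $\sigma[\gamma]$ is obtained by inserting $\gamma_v$ directly above $v$, for every $v$.

A *seed* is a pair $(\sigma,P)$ such that $\Psi(\sigma)\in b+P$ for one of the linear sets $b+P$ that make up $H$. Here $\Psi$ counts the letters of the yield. The tuple $\gamma$ is *admissible* if $\sum_v\Psi(\gamma_v)\in P$. In that case $\Psi(\sigma[\gamma])\in H$. Admissible tuples form a monoid, where $(\gamma\delta)_v$ is $\delta_v$ placed in the hole of $\gamma_v$.

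**Lemma 12.** There are finitely many seeds such that every derivation tree with Parikh vector in $H$ equals $\sigma[\gamma]$ for one of these seeds and an admissible $\gamma$.

*Proof.* Label the nodes by productions. A homeomorphic embedding of $t$ in $t'$ respects child positions, because a production determines its arity. It therefore expresses $t'$ as $t[\gamma]$. This embedding relation is a well-quasi-order by Kruskal's theorem [13].

For each linear set $b+P$, pair a tree $t$ with coefficients that express $\Psi(t)-b$ over the generators of $P$. Order the coefficients componentwise. The product order is a well-quasi-order, and its finitely many minimal pairs give the seeds. ∎

**Proposition 13.** Given a constrained language $L_H$ and a morphism $\mu$ into $\mathrm{GL}_m(\mathbb Q)$, one can compute the closure of $\mu(L_H)$.

**Frames and placements.** Now take the grammar of $k$-terms and a seed $(\sigma,P)$. Admissible tuples contain only loop rules, since they can be iterated and $H$ bounds the number of other rules. All their matrices are therefore invertible.

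For each node $v$ of $\sigma$, add four silent events to $\sigma[\gamma]$ as follows:

$$a_v\,;\ \gamma_v[\,b_v;\ (\text{subterm at }v);\ b'_v\,]\,;\ a'_v.$$

If $v$ has nonterminal $(X,i,j)$, then $a_v,b_v$ have phase $i$ and $b'_v,a'_v$ have phase $j$. Labels remain nondecreasing along precedence. Also add $k-1$ silent separators between the phases. Silent events have the identity matrix. Every schedule extends to these events: within a phase, a compatible linear order on a subset of a partial order extends to the whole set.

The *markers* are the silent events and the events of $\sigma$. A *frame* $F$ is a seed with an ordering $x_1,\dots,x_m$ of its markers that respects precedence and phases. A frame has *windows* $0,\dots,m$, where window $i$ lies between $x_i$ and $x_{i+1}$. The separators assign a phase to each window.

For each $v$, we divide the windows between $a_v$ and $a'_v$ into *zones*.

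- The windows between $a_v$ and $b_v$ form its *left zone*.
- Each window between $b_v$ and $b'_v$ is a zone by itself.
- The windows between $b'_v$ and $a'_v$ form its *right zone*.

All windows in a zone have the same phase.

A *placement* of an admissible tuple $\gamma$ assigns each event of $\gamma_v$ to a window of its own phase between $a_v$ and $a'_v$. The assignment must be nondecreasing along precedence in $\gamma_v$. Events that precede the hole must go to the left zone, and events that follow the hole must go to the right zone. An *arrangement* of a window is an ordering of its events that respects precedence within each $\gamma_v$.

Every schedule of $\sigma[\gamma]$ determines a frame, a placement and an arrangement of each window. Conversely, every such choice gives a schedule. Indeed, any precedence between an event of $\gamma_v$ and an event outside $\gamma_v$ passes through one of $a_v,b_v,b'_v,a'_v$. It is therefore enforced by the placement and the order of the markers.

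**Deviations.** Fix a frame and an order on the nodes of $\sigma$. For a placed tuple $\gamma$, let $W_{v,i}$ be the product, from left to right, of the matrices of the events of $\gamma_v$ in window $i$.

If $i$ lies in a zone of $v$, let $E_{v,i}$ be the product of the $W_{v,i'}$ over the earlier windows of that zone. Let $L_{v,i}$ be the corresponding product over the later windows. Otherwise both are the identity. Put

$$E_i=\prod_vE_{v,i},\qquad W_i=\prod_vW_{v,i},\qquad L_i=\prod_vL_{v,i}.$$

If an arrangement of window $i$ has matrix $A$, its *deviation* is

$$E_i\,A\,W_i^{-1}E_i^{-1}.$$

Let $\Gamma_i$ be the monoid generated by the deviations at window $i$, over all placed tuples and all arrangements. For a placed tuple $\gamma$ and $h=(h_0,\dots,h_m)$, define

$$\Phi_F(\gamma,h)=\prod_{i=0}^{m}\big(E_i^{-1}h_iE_iW_i\big)\,M(x_{i+1}),$$

where $M(x_{m+1})=I$. The matrix of a schedule is $\Phi_F(\gamma,h)$ when each $h_i$ is the deviation of its arrangement of window $i$. The key point is that, in the closure, the $h_i$ can be chosen independently of $\gamma$ and of each other.

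**Lemma 14.** For every placed tuple $\gamma$ and all $h_i\in\Gamma_i$, we have $\Phi_F(\gamma,h)\in Z$.

*Proof.* Write each $h_i$ as a product of deviations. Let $\delta_1,\dots,\delta_q$ be the placed tuples that produce all these factors, listed with repetition. For $e\ge1$, consider the admissible tuple

$$\omega\,\gamma\,\omega,\qquad\text{where}\quad \omega=(\gamma^e\delta_1^e\cdots\delta_q^e)^{q+m+1}.$$

Call each displayed $e$-th power a *block*, and call the middle $\gamma$ the *central copy*. We construct a schedule of $\sigma[\omega\gamma\omega]$.

Each event stays in the zone given by the placement of its own copy, though it may move to another window of that zone. Each zone processes the copies one after another. Right zones go from the innermost copy to the outermost, and all other zones go the opposite way. Within a copy, a zone follows the order of the original windows, using a valid ordering within each of them.

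Any execution of this kind is a valid placement with valid arrangements. Phases and precedence within a copy are preserved. If events of two different copies at $v$ are ordered, then the event of the outer copy precedes or follows its hole. It lies in the left or the right zone, respectively, where the direction of processing respects that order.

In either direction, a zone can select any desired sequence of at most $q+m+1$ blocks before reaching the central copy. It *skips* the other blocks. To skip a block, it executes the block's events in that zone without interruption, using left-to-right order within each original window. This contributes the $e$-th power of an invertible matrix.

Call a zone *active* at window $i$ if it contains $i$. We maintain the following invariant. If $i$ is not the first window of an active zone, then that zone has begun a $\gamma$-block. From the first copy in this block, it has executed exactly the events originally placed before window $i$. In window $i$ we take three steps.

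1. *Finish the current blocks.* Do this in decreasing order of $v$, for the active zones that have begun a block. The zone of $v$ contributes
$$W_{v,i}L_{v,i}(E_{v,i}W_{v,i}L_{v,i})^{e-1}=E_{v,i}^{-1}(E_{v,i}W_{v,i}L_{v,i})^e.$$
A zone whose first window is $i$ contributes nothing, and has $E_{v,i}=I$.

2. *Produce the factors of $h_i$, in order.* Suppose that the next factor comes from a placed tuple $\delta$ and an arrangement with matrix $A$. Write $E,W,L$ for the matrices $E_i,W_i,L_i$ of $\delta$. Each active zone skips to its next $\delta$-block. The active zones then process these blocks jointly: the first copy as $EAL$, and every further copy as $EWL$. This contributes
$$EAL(EWL)^{e-1}=(EAW^{-1}E^{-1})(EWL)^e.$$

3. *Resume $\gamma$.* Each active zone skips to its next $\gamma$-block, or to the central copy if $i$ is its last window. From that copy, the zones jointly execute their events originally placed in windows up to $i$, in the order that gives $E_iW_i$. A zone that ends at $i$ has now completed the central copy, and it skips all remaining blocks. The other active zones satisfy the invariant for window $i+1$.

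For each $e\geq1$ this gives a run. Its matrix is a product of fixed matrices and $e$-th powers of fixed invertible matrices. Setting $e=0$ in this product turns every skip into the identity. The three steps then give $E_i^{-1}$, $h_i$ and $E_iW_i$. The whole product becomes $\Phi_F(\gamma,h)$, which lies in $Z$ by (Z3). ∎

*Proof of Theorem 10.* For a frame $F$, let $\mathcal D_F$ be the set of tuples $(W_{v,i})_{v,i}$ that arise from placed tuples. The map $\Phi_F$ depends on $\gamma$ only through these matrices.

The closure of $\mathcal D_F$ is computable. Annotate each event of $\gamma_v$ with $v$ and its window. A tree automaton can check the placement conditions, by recording the least and greatest windows in a subterm and whether it contains the hole. The concatenated yields of placed tuples therefore form a constrained language, with constraint $P$. Map an event to the block-diagonal matrix that has its matrix in block $(v,i)$ and identities elsewhere. The image of the language is $\mathcal D_F$, and Proposition 13 applies.

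For finite sets $\Delta_i$ of deviations at the windows $i$, let $Z_{F,\Delta}$ be the closure of

$$\Phi_F\big(\mathcal D_F\times\Delta_0^*\times\dots\times\Delta_m^*\big).$$

It is computable by (Z2) and elimination, and it is contained in $Z$ by Lemma 14.

By Lemma 12, finitely many frames account for all runs. For each of them, Lemma 11 gives finite sets $\Delta_i$ such that $\Delta_i^*$ is dense in $\Gamma_i$. The corresponding set $Z_{F,\Delta}$ contains the matrices of all runs with frame $F$. Thus $Z$ is a finite union of sets $Z_{F,\Delta}$.

Enumerate the pairs $(F,\Delta)$ and form the successive unions. At each stage, use Theorem 5 to test whether the equations of the current union vanish on $\mathrm{Mat}(\mathcal I)$. That theorem applies because invertible matrices form a rank-stable set. The test eventually succeeds, and the current union then equals $Z$. ∎

## 6 Undecidability

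**Theorem 15.** If $U$ is not rank-stable, then assertion checking for $U$ is undecidable. This holds for a fixed assertion and for instances with one control state and no counters, consisting of two pushdown threads followed by a join.

We first find two blocks of updates that keep a certain rank when they alternate, and lose it when the first is repeated.

**Lemma 16.** If $U$ is not rank-stable, there are $s\geq1$ and words $a,b$ over $U$ such that $\operatorname{rk}(aa)<s$ and $\operatorname{rk}((ab)^j)\ge s$ for all $j$.

*Proof.* Take two words with the same content $B$ and different stable ranks. Let $s$ be the larger stable rank, and let $e$ be the $n$th power of the corresponding word. All positive powers of $e$ have rank $s$, while some word over $B$ has smaller rank.

The Frobenius rank inequality allows us to *glue* words: if $xy$, $y$ and $yz$ have rank $s$, then so does $xyz$. Let $T$ be the set of words $t\in B^*$ of rank $s$ such that $eptqe$ has rank $s$ for some $p,q\in B^*$.

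Suppose that $\operatorname{rk}(tt')=s$ for all $t,t'\in T$. Gluing along $t$ and $t'$ shows that $T$ is closed under products. Given $u\in B$, write $e=xuy$, and note that $uye\in T$. For $t\in T$ we get $tuye\in T$, and hence $tu\in T$. Since $e\in T$, it follows that $ew$ has rank $s$ for every $w\in B^*$. This is a contradiction.

So there are $t,t'\in T$ with $\operatorname{rk}(tt')<s$. Let $p,q$ and $p',q'$ witness their membership in $T$. Put

$$a=t'q'ept,\qquad b=qep'.$$

The word $aa$ contains $tt'$, so its rank is less than $s$. Gluing along $e$ shows that $(ep't'q'eptq)^{j+1}e$ has rank $s$, and this word contains $(ab)^j$. ∎

*Proof of Theorem 15.* We reduce from the nonemptiness of $L_1\cap L_2$ for context-free languages $L_1,L_2\subseteq\{0,1\}^*$. Take $a,b,s$ from Lemma 16. The assertion says that the sum of the squares of the $s\times s$ minors is zero. Thus a run violates it iff its matrix has rank at least $s$.

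A *send* $\mathsf S$ consists of two steps: the update $a$, followed by the atomic update $ab$. A *receive* $\mathsf R$ is one step with update $b$. Thread $i$ generates a word of $L_i$, using the following encoding.

| | letter $0$ | letter $1$ |
|---|---|---|
| Thread 1 | $\mathsf{SR}$ | $\mathsf{RS}$ |
| Thread 2 | $\mathsf{RS}$ | $\mathsf{SR}$ |

All other thread steps carry the identity, and we ignore them below. The stacks are two unary branches under a common root, with the local states at the leaves. When both threads have accepted, a final rule with update $a$ rewrites the root to the target tree.

Suppose that the threads generate the same word. Schedule each receive between the two steps of the matching send. The resulting product is $(ab)^ja$ for some $j$, and it has rank at least $s$.

Conversely, take a violating run and read its updates as a word in the formal letters $a,b$. This word has no factor $aa$. Each thread performs equally many sends and receives, so the word has exactly one more $a$ than $b$. It is therefore $(ab)^ja$.

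It follows that every $a$-step of a thread is immediately followed by a $b$-step, and that every $b$-step is immediately preceded by an $a$-step. These two steps belong to different threads, since the sender's next step is $ab$. Thus the $i$th operation of one thread is paired with the $i$th operation of the other, and exactly one of them is a send. The threads have generated the same word. ∎

## 7 Extensions and Future Work

Theorems 5 and 15 settle the decidability of assertion checking for every finite set of rational updates. For invertible updates, Theorem 10 gives all polynomial invariants at once. Both positive results allow arbitrary affine updates on rules that change the control state.

Three questions remain. First, we have not shown that the strongest invariant is computable for every rank-stable set. For singular sets we obtain only the invariants up to a given degree, because Lemma 14 needs invertibility to cancel the inserted pumps. Second, our algorithms are not designed for efficiency, and we do not claim the NP bound of [9]. Third, the algorithm of Theorem 5 takes rank-stability as a promise, and we give no general test for it. The block-triangular condition of Section 3 is an easily checked sufficient condition.

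## A Proofs for Constrained Languages

**Lemma 17.** Given $L_H$, a matrix morphism $\mu$ and a bounded expression $B=z_1^*\cdots z_h^*$, one can compute the closure of $\mu(L_H\cap B)$.

*Proof.* The set of $e\in\mathbb N^h$ with $z_1^{e_1}\cdots z_h^{e_h}\in L_H$ is effectively semilinear. To obtain it, take the inverse image of $L$ under $a_i\mapsto z_i$, intersect with $a_1^*\cdots a_h^*$, apply Parikh's theorem, and impose $H$.

For each of its linear components $b+P$, the matrices $\operatorname{diag}(\mu(z_1)^{p_1},\dots,\mu(z_h)^{p_h})$ with $p\in P$ form a finitely generated monoid. Compute its closure by (Z2), and apply the polynomial map $(X_1,\dots,X_h)\mapsto\prod_i\mu(z_i)^{b_i}X_i$. ∎

### A.1 Proof of Proposition 9

We compute a bounded expression $B$ with the following property: if $f(\mu(w))\ne0$ for some $w\in L$, then the same holds for some $w'\in L\cap B$ with $\Psi(w')=\Psi(w)$. Lemma 17 then decides the problem. Below, *bounded* means bounded by a number computable from the input.

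Replacing $\mu$ by the direct sum of its tensor powers of orders $0,\dots,\deg f$, we may assume that $f$ is linear. Let the matrices have size $m$, and put $N=m^2$. Take a grammar in Chomsky normal form with nonterminal set $V$. The empty word belongs to every bounded expression, so we may ignore it.

We use the following principle twice. A multilinear form in $N+1$ arguments from a space of dimension at most $N$ has antisymmetrisation zero. Hence, if it is nonzero on some arguments, it is also nonzero on a non-identity permutation of them.

**Bounding the branching.** Call a derivation tree a *witness* if $f\circ\mu$ is nonzero on its yield. Encode a tree by its sequence of productions in preorder. No code is a proper prefix of another. Among the witnesses with the same multiset of productions as a given one, choose $t$ with the lexicographically largest code.

Put $h=N|V|+1$, and measure height in production nodes. A tree $u$ of height $h$ has $N+1$ distinct nested subtrees with the same root nonterminal. Order them by their codes as $u_0<\dots<u_N$.

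Suppose that $u$ occurs $N+1$ times in $t$. These occurrences are disjoint. Select $u_i$ inside the $i$th occurrence from the left, counting from $0$. Every non-identity permutation of the selected subtrees gives a derivation tree with a larger code, since the first changed position receives a larger subtree. By the principle above, one of these trees is a witness. This is a contradiction.

So $t$ has boundedly many nodes of height exactly $h$. They are the leaves of the subtree formed by the nodes of height at least $h$, so this subtree has boundedly many branching nodes. Apart from boundedly many nodes, $t$ therefore consists of boundedly many paths with side trees of height less than $h$. Each path is a word over the finite set $E$ of contexts that consist of one binary production and one such side tree.

**Making the paths periodic.** We treat the paths one at a time, keeping the rest of the tree fixed. For $\omega\in E^*$, let $g(\omega)$ be the value of $f\circ\mu$ when the current path is replaced by $\omega$. Set $g(\omega)=0$ if the nonterminals do not match.

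The function $g$ is linear in the image of $\omega$ under a matrix morphism of size $|V|N$. To see this, take one copy of the space of $m\times m$ matrices for each nonterminal. A context with root $X$, hole $Y$, and yields $u,v$ on its two sides maps $A$ in copy $Y$ to $\mu(u)A\mu(v)$ in copy $X$. It is zero on the other copies.

Put $N'=(|V|N)^2$. Among the rearrangements of the path on which $g$ is nonzero, choose the lexicographically largest, $\omega$. By the principle above, $\omega$ has no $N'+1$ disjoint factors of equal length that increase strictly from left to right.

Put $q=N'!$ and $\ell=N'+q+1$. Call a word of length $\ell+N'$ *irregular* if its $N'+1$ factors of length $\ell$ are distinct. An irregular word cannot have $N'+1$ disjoint occurrences in $\omega$, for we could select its factors from successive occurrences in increasing order. Hence irregular words start at only boundedly many positions of $\omega$.

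Suppose that the factor of length $\ell+N'$ at position $a$ is not irregular. Two of its factors of length $\ell$ agree, at offsets $0\le i<j\le N'$. So $\omega[a+x]=\omega[a+x+j-i]$ for $N'\le x\le N'+q$. Since $j-i$ divides $q$, we get $\omega[a+N']=\omega[a+N'+q]$.

Thus $\omega[x]=\omega[x+q]$ at all but boundedly many positions $x$. Consequently $\omega$ is a product of boundedly many powers of words of length at most $q$.

After all paths have been treated, the tree is still a witness and has the original Parikh vector. A power of a context contributes a power of a word on each side of its hole. The yield is therefore a product of at most $c$ powers of words of length at most $c$, for a computable $c$. Take $B=(z_1^*\cdots z_d^*)^c$, where $z_1,\dots,z_d$ list all words of length at most $c$. ∎

### A.2 Proof of Lemma 11

We use standard facts about linear algebraic groups [5]. By (Z1), the closure $G$ of $S$ is a group. Let $G^\circ$ be its identity component.

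Choose $e\ge1$ divisible by the order of every root of unity of degree at most $m!$ over $\mathbb Q$. For $g\in S$, the eigenvalues of $g$ lie in a field of degree at most $m!$. The eigenvalues of $g^e$ therefore generate a torsion-free multiplicative group. Hence the closure $C_g$ of $(g^e)^*$ is a connected group.

Choose $g_1,\dots,g_j\in S$ so that the closure $Y$ of $C_{g_1}\cdots C_{g_j}$ has maximal dimension. The set $Y$ is irreducible and contains the identity, so $Y\subseteq G^\circ$. For every $g\in S$, the closure of $YC_g$ is irreducible and contains $Y$. By maximality it equals $Y$.

In particular, $g^e\in Y$ for all $g\in S$, and hence for all $g\in G$ by density. The map $g\mapsto g^e$ is dominant on $G^\circ$, since its differential at the identity is multiplication by $e$. Thus $Y=G^\circ$.

Finally, $S$ meets each of the finitely many cosets of $G^\circ$. Choose representatives $s_1,\dots,s_c\in S$. Then $s_1^*\cdots s_c^*g_1^*\cdots g_j^*$ is dense in $G$. ∎

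### A.3 Proof of Proposition 13

Take the finitely many seeds given by Lemma 12, and fix one of them. For an admissible tuple $\gamma$, let $\iota(\gamma)$ be block diagonal with two blocks for each node $v$. They are the image under $\mu$ of the left yield of $\gamma_v$, and the transpose of the image of its right yield. Then $\iota$ is a monoid morphism into invertible matrices. The matrix of the yield of $\sigma[\gamma]$ is a polynomial function of $\iota(\gamma)$.

By Lemma 11, there are admissible tuples $\gamma_1,\dots,\gamma_h$ such that the trees $\sigma[\gamma_1^{e_1}\cdots\gamma_h^{e_h}]$ give a dense subset of the matrices obtained from this seed. Their yields lie in one bounded expression. Concatenating these expressions over all the seeds gives a bounded expression $B$ such that $\mu(L_H\cap B)$ is dense in $\mu(L_H)$.

Now enumerate all bounded expressions $B$. For each, compute the closure of $\mu(L_H\cap B)$ by Lemma 17, and use Proposition 9 to test whether its equations vanish on $\mu(L_H)$. Some test succeeds, and any closure that passes the test is the closure of $\mu(L_H)$. ∎
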